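# Small networks against kernels on Gaussian mixtures: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinetti, Goldt, Krzakala and Zdeborová argued that a two-layer network with a few neurons classifies a high-dimensional XOR mixture almost optimally from linearly many samples, whereas random features and kernels stay at chance. Their argument uses a perturbative derivation of the learning dynamics, a numerical fixed-point search and Gaussian equivalence. Here we give an elementary proof that needs none of these. One martingale estimate yields the dynamical equations, for general covariance and any Lipschitz activation. On the XOR mixture, we reduce them to a four-species Lotka–Volterra system whose equilibrium is the oracle. The failure of lazy training follows from a reflection symmetry, Bessel's inequality and the Littlewood–Offord lemma.

## 1 Introduction

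A two-layer neural network (2LNN) whose first layer barely moves behaves like a kernel method (Jacot et al., 2018). Freezing that layer gives the random features (RF) of Rahimi & Recht (2007). How much is gained by letting it move?

Refinetti, Goldt, Krzakala & Zdeborová (2021), henceforth RGKZ, answered this for Gaussian mixtures, with a number of samples $N$ proportional to the dimension $D$. They present their derivations as non-rigorous and state no formal theorem. Theorem 1 below is our formulation of their main result.

### 1.1 Main contributions

(i) We prove the closed equations for online stochastic gradient descent (SGD). The kink of the ReLU needs no separate treatment: the noise of SGD keeps the local fields non-degenerate, as one sees by completing a square.

(ii) We prove that $K\ge4$ neurons come arbitrarily close to the oracle at every fixed signal-to-noise ratio, and remain close as $N/D\to\infty$. We use no ansatz and no classification of fixed points.

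(iii) We prove that the *classification* error of lazy training tends to $1/2$. Showing that the features act linearly would not suffice, since a suitable half-space beats chance on the XOR mixture.

### 1.2 The XOR example and the theorem

Let $\mu_\pm=(e_1\pm e_2)/\sqrt2\in\mathbb R^D$. The XOR mixture has four equally likely Gaussian clusters of covariance $\sigma^2I$. The means $\pm\mu_+$ carry the label $y=1$, and the means $\pm\mu_-$ carry $y=-1$. A predictor $f$ has errors
$$\mathrm{pmse}(f)=\mathbb E(y-f(x))^2,\qquad \epsilon_c(f)=\tfrac12-\tfrac12\mathbb E[y\operatorname{sgn}f(x)].$$
The oracle $\operatorname{sgn}(x_1x_2)$ is Bayes optimal, with error $\epsilon^{\rm or}=\frac12(1-\operatorname{erf}(1/2\sigma)^2)$. Throughout, $Z$ is a standard Gaussian, and
$$h(a)=\mathbb E|a+\sigma Z|,\qquad \kappa_c=\tfrac14\big(h(1)-h(0)\big)>0.$$

**The network.** The 2LNN is $\phi(x)=\sum_{k=1}^Kv^kg(\lambda^k)$, where $\lambda=Wx$ and $W$ has rows $w^k$. Each SGD step draws a fresh sample and makes the update
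$$\Delta W=-\frac\eta D(dx^\top+\kappa W),\qquad \Delta v=-\frac\eta D\big((\phi-y)g(\lambda)+\kappa v\big),\tag{1}$$
where $d^k=(\phi-y)v^kg'(\lambda^k)$. Our $W$ and $\mu$ are those of RGKZ divided by $\sqrt D$, and the weight decay $\kappa$ is scaled as in their differential equations. Time is $t=N/D$.

Like RGKZ, we start from *weak recovery*. We take $w^k=\sqrt\delta\,\omega^k$ and $v^k=\pm\sqrt\delta$, where the $\omega^k$ are unit vectors. The Gram matrix of $(\omega^1,\dots,\omega^K,\mu_+,\mu_-)$ converges as $D\to\infty$, with a non-singular $\omega$-block. Each $\omega^k$ has a positive limiting overlap, however small, with one of the two means of label $\operatorname{sgn}v^k$. We *assign* the neuron to that cluster, and require that every cluster receive a neuron.

**Lazy models.** These are predictors $f(x)=\langle w,z(x)\rangle$, with kernel $\mathcal K(x,x')=\langle z(x),z(x')\rangle$, of either of two kinds.

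- *Random features:* $z(x)=\psi(Fx/\sqrt D)/\sqrt P$. Here $F\in\mathbb R^{P\times D}$ is standard Gaussian, $P/D\to\gamma\in(0,\infty]$, and $\psi$ is Lipschitz. The model is *uncentred* if $\mathbb E\psi(\sigma Z)\ne0$. Otherwise we require $\mathbb E[Z\psi(\sigma Z)]\neq0$.
- *Kernels:* $\mathcal K(x,x')=\Psi(|x|^2/D,|x'|^2/D,x\cdot x'/D)$ for a fixed continuous $\Psi$. Put $o=(\sigma^2,\sigma^2,0)$. The model is *uncentred* if $\Psi(o)\ne0$. Otherwise we require $\Psi\in C^1$ and $\partial_3\Psi(o)\neq0$.

ReLU features, the Gaussian and Laplace kernels, and the ReLU tangent kernel are all uncentred. Training is by online SGD,
$$w_n=w_{n-1}+\eta\big(y_n-\langle w_{n-1},z_n\rangle\big)z_n,\qquad z_n=z(x_n).\tag{2}$$
It starts from $w_0=0$ or, for RF, from i.i.d. $\mathcal N(0,\sigma_0^2)$ weights. We fix $0<\eta<1/k_0$, where $k_0$ is the limit of $\mathcal K(x,x)$.

**Theorem 1.** *Let $D\to\infty$ with $\sigma>0$ and $K$ fixed.*

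**(a)** *For every mixture and Lipschitz activation as in Sec. 2.1, the order parameters of the 2LNN follow the closed equations (4), up to $O_{\mathbb P}(D^{-1/2})$, on every bounded time interval.*

**(b)** *On the XOR mixture, start $K\ge4$ ReLU neurons from weak recovery. There are $C,\delta_0>0$, depending only on $\sigma$, $K$ and the limiting overlaps, with the following property. If $\delta\le\delta_0$, $0<\eta\le\delta^2$ and $\kappa=\kappa_c-\delta$, then for every sufficiently large $t$, after $\lfloor tD\rfloor$ samples,*
$$\mathbb P\big(\epsilon_c(\phi)\le\epsilon^{\rm or}+C\delta^{1/3}\big)\to1.$$

**(c)** *On the same mixture, a lazy model trained on $N\to\infty$ samples has $\epsilon_c(f)\to1/2$ in probability if $N=O(D)$. For uncentred models, $N=o(D^2)$ is enough.*

Two complements are not needed for the theorem. Corollary 6 bounds the pmse of arbitrary readouts. Appendix A shows that ReLU features with $\gamma<\infty$ stay at chance even with infinitely many samples.

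### 1.3 Further related work

**Dynamics of 2LNN.** Order-parameter equations go back to Saad & Solla (1995). Goldt et al. (2019) proved them for the teacher–student model, and we use the same classical combination of martingales and Grönwall's lemma. Overlaps with all powers of the covariance were introduced by Yoshida & Okada (2019). The closest rigorous result to (a) is that of Collins-Woodfin & Seroussi (2025). It is proved through resolvents, under Lipschitz hypotheses on the averaged coefficients. It also allows class-dependent commuting covariances and gives stronger tail bounds.

**Learning the XOR.** Ben Arous et al. (2022) derive the limiting dynamics for the isotropic mixture with logistic loss, and analyse them as the noise vanishes. Glasgow (2023) and Braun & Imaizumi (2026) treat Boolean and Gaussian inputs with noiseless labels. They start from random weights, with growing width and $D\operatorname{polylog}D$ samples. Our grouping of neurons into four blocks is as in these works. The alignment of small neurons was described by Maennel et al. (2018). The threshold $\kappa_c$ is suggested by the convex view of 2LNN (Bach, 2017).

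**Separation between kernels and 2LNN.** Sharp analyses of lazy training rest on the spectrum of kernel matrices (El Karoui, 2010; Mei et al., 2021). Lower bounds on the squared error from orthogonal targets go back to Barron (1993); see Hsu (2025). Lemma 4 is an instance of that idea. The telescoping bound (9) is standard for least-squares SGD (Bach & Moulines, 2013).

## 2 Neural networks on Gaussian mixtures

### 2.1 Setup

We write $|\cdot|$ for Euclidean, Frobenius and feature-space norms, and $\|f\|$ for the $L^2$ norm of a function under the mixture. Constants $c,C>0$ do not depend on $D$ and may change from line to line.

The mixture has a fixed number of clusters. With probability $\mathcal P_\alpha$, the input is $x\sim\mathcal N(\mu_\alpha,\Omega)$ and the label is $y_\alpha=\pm1$. Put $\chi_j=\operatorname{tr}\Omega^j/D$. The activation $g$ is Lipschitz, and $g'$ is a bounded version of its derivative. We fix $\eta>0$ and $\kappa\in\mathbb R$, and assume that for a constant $R\geq 1$,
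$$|\mu_\alpha|,\ \|\Omega\|_{\rm op},\ |W(0)|,\ |v(0)|\le R,\qquad \chi_2\ge1/R,\qquad W(0)\Omega W(0)^\top\succeq I/R.$$
The usual Gaussian initialisation meets the conditions on the weights with probability close to one when $R$ is large.

### 2.2 The learning dynamics

**Statics.** In cluster $\alpha$, the local fields have law $\mathcal N(M_\alpha,Q)$, with order parameters $M_\alpha=W\mu_\alpha$ and $Q=W\Omega W^\top$. For $Q\succ0$, Gaussian regression gives $\mathbb E_\alpha[x\mid\lambda]=\mu_\alpha+\Omega W^\top Q^{-1}(\lambda-M_\alpha)$. Hence, exactly,
$$\mathbb E[dx^\top]=\sum_\alpha B_\alpha\mu_\alpha^\top+HW\Omega,\tag{3}$$
where
$$B_\alpha=\mathcal P_\alpha\mathbb E_\alpha d,\qquad H=\sum_\alpha\mathcal P_\alpha\mathbb E_\alpha[d(\lambda-M_\alpha)^\top]Q^{-1}.$$
The quantities $B$, $H$, $\mathbb E[dd^\top]$, $\mathbb E[(\phi-y)g(\lambda)]$ and the pmse are polynomials in $v$. Their coefficients are Gaussian integrals of polynomially bounded functions of $\lambda$. Differentiating the density shows that they are smooth in $(M,Q,v)$ wherever $Q\succ0$. The classification error also depends only on $(M,Q,v)$.

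**Dynamics.** Let $U$ be the matrix whose rows are the $w^k$ followed by the $\mu_\alpha$, and put
$$A_0=\begin{pmatrix}\kappa I&B\\0&0\end{pmatrix},\qquad A_1=\begin{pmatrix}H&0\\0&0\end{pmatrix},\qquad \Xi=\begin{pmatrix}\mathbb E[dd^\top]&0\\0&0\end{pmatrix}.$$
By (3), $\mathbb E\Delta U=-\frac\eta D(A_0U+A_1U\Omega)$.

For an eigenvalue $\rho$ of $\Omega$, let $p_\Omega(\rho)$ be its multiplicity divided by $D$. Let $S(\rho)$ be the Gram matrix of the rows of $U$ projected on its eigenspace. The equations of motion are
$$\begin{aligned}\dot S(\rho)&=-\eta\big[(A_0+\rho A_1)S(\rho)+S(\rho)(A_0+\rho A_1)^\top\big]+\eta^2\rho\,p_\Omega(\rho)\,\Xi,\\ \dot v&=-\eta\big(\mathbb E[(\phi-y)g(\lambda)]+\kappa v\big).\end{aligned}\tag{4}$$
Put $G_j=\sum_\rho\rho^jS(\rho)=U\Omega^jU^\top$. The equations close because $M$ is a block of $G_0$ and $Q$ is a block of $G_1$. They are the equations of RGKZ for the densities $q(\rho)$ and $m(\rho)$, with the source terms resolved in $\rho$.

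We measure the state $X=(v,G_0,G_1,\dots)$ in the Hilbert norm
$$\|X\|_*^2=|v|^2+\sum_{j\ge0}(2R)^{-2j}|G_j|^2.$$
The precise form of Theorem 1(a) is as follows.

**Proposition 2.** *Equations (4) have a unique solution $\bar X(t)$ for all $t\ge0$. Let $X_n$ be the state after $n$ steps of (1) from the same initial condition. For every $T$ there are $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb P\Big(\max_{n\le TD}\|X_n-\bar X(n/D)\|_*>\varepsilon\Big)\le\frac C{D\varepsilon^2}.$$
*If the initial state and the $\chi_j$ converge as $D\to\infty$, so does $\bar X$.*

*Proof. Step 1: the solution neither explodes nor degenerates.* A unique local solution exists while $Q\succ0$. Each $S(\rho)$ stays positive semidefinite, since it solves a linear Lyapunov equation with a positive semidefinite source. Its block of means is constant.

So at each time the $S(\rho)$ come from actual weights, means and a covariance, possibly in a larger dimension, with $|\mu_\alpha|,\|\Omega\|_{\rm op}\le R$. Applying (3) to these, we get for every vector $a$
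$$\frac{\mathrm d}{\mathrm dt}\,a^\top W\Omega^jW^\top a=\mathbb E\big[\eta^2\chi_{j+1}(a\cdot d)^2-2\eta(a\cdot d)(a^\top W\Omega^jx)\big]-2\eta\kappa\,a^\top W\Omega^jW^\top a.\tag{5}$$

Since $(\phi-y)\phi\ge-\frac14$, we have $\frac{\mathrm d}{\mathrm dt}|v|^2\le C(1+|v|^2)$. Thus $v$ is bounded on $[0,T]$, and $\mathbb E|d|^2\le C(1+|W|^2)$. Equation (5) with $j=0$ then bounds $|W|$ on $[0,T]$.

For $j=1$, completing the square shows that the expectation in (5) is at least
$$-\chi_2^{-1}\,\mathbb E(a^\top W\Omega x)^2\ \ge\ -C|\Omega W^\top a|^2\ \ge\ -C\,a^\top Qa.$$
Hence $Q(t)\succeq e^{-Ct}Q(0)$. The solution therefore exists on $[0,T]$, and $(M,Q,v)$ stays in a compact subset of $\{Q\succ0\}$ independent of $D$.

*Step 2: SGD follows the solution.* In terms of moments, (4) reads $\dot X=\mathcal F(X)$, with
$$\dot G_j=-\eta\big[A_0G_j+G_jA_0^\top+A_1G_{j+1}+G_{j+1}A_1^\top\big]+\eta^2\chi_{j+1}\Xi.$$
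The shift $(G_j)\mapsto(G_{j+1})$ has norm at most $2R$. So $\mathcal F$ is bounded and Lipschitz, uniformly in $D$, on balls of a fixed radius $\varepsilon_0$ around the trajectory.

Suppose $X_n$ lies in such a ball. Gaussian moment bounds give, in every fixed $L^p$ over the next sample,
$$d=O(1),\qquad U\Omega^jx=O(R^j),\qquad x^\top\Omega^jx=D\chi_{j+1}+O(R^j\sqrt D).$$
Insert these into $\Delta G_j=\Delta U\Omega^jU^\top+U\Omega^j\Delta U^\top+\Delta U\Omega^j\Delta U^\top$ and sum over $j$. Conditionally on the past,
$$\|\mathbb E\Delta X_n-\mathcal F(X_n)/D\|_*\le CD^{-3/2},\qquad \mathbb E\|\Delta X_n\|_*^2\le CD^{-2}.$$

Let $\mathcal E_n=\|X_n-\bar X(n/D)\|_*$, and stop when it first exceeds $\varepsilon$. Up to and including that step,
$$\mathcal E_n\le\frac CD\sum_{l<n}\mathcal E_l+\|\mathcal M_n\|_*+CD^{-1/2},$$
where $\mathcal M$ is the stopped martingale part of $X$. Doob's inequality gives $\mathbb E\max_{n\le TD}\|\mathcal M_n\|_*^2\le C/D$. Grönwall's lemma and Markov's inequality yield the bound.

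The same Grönwall estimate, applied to the solutions for two values of $D$, gives the last assertion. ∎

### 2.3 The long-time performance

We now prove Theorem 1(b). With weight decay just below $\kappa_c$, the output stays small, so each neuron turns towards its cluster almost independently of the others. The norms then equilibrate on a slower scale.

Since $\Omega=\sigma^2I$, (4) is a finite system for $(G_0,v)$ that does not depend on $D$. We study its solution from the limiting initial condition. Primes on dynamical variables are derivatives in $\tau=\eta t$. Constants do not depend on $\delta$, $\eta$ or $\tau$.

For a single neuron $(w,v)$, put
$$r=|w|,\quad \beta=v/r,\quad p_\pm=w\cdot\mu_\pm/r,\quad u=w\cdot x/r,\quad s_\pm=\mu_\pm\cdot x.$$
Using $\lambda g'(\lambda)=g(\lambda)$, equations (3)–(5) become
$$\begin{aligned}r'/r&=\beta\,\mathbb E[(y-\phi)g(u)]-\kappa+\xi,\\ \beta'&=(1-\beta^2)\,\mathbb E[(y-\phi)g(u)]-\xi\beta,\\ p_+'&=\beta\,\mathbb E[(y-\phi)g'(u)(s_+-p_+u)]-\xi p_+,\end{aligned}\tag{6}$$
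where $\xi=\frac12\eta\sigma^2\beta^2\,\mathbb E[(y-\phi)^2g'(u)]\ge0$.

Within each cluster, $s_+-p_+u$ is uncorrelated with $u$, hence independent of it. Summing over the four clusters gives
$$\begin{aligned}\mathbb E[yg(u)]&=\tfrac14\big(h(p_+)-h(p_-)\big),\\ \mathbb E[yg'(u)(s_+-p_+u)]&=\tfrac14\big((1-p_+^2)h'(p_+)+p_+p_-h'(p_-)\big).\end{aligned}\tag{7}$$
Here $h'(a)=\operatorname{erf}(a/\sqrt2\sigma)$ has the sign of $a$.

By the symmetries of the mixture, we may describe each neuron as if it were assigned to $\mu_+$, so that $\beta(0)=1$ and $p_+(0)>0$. We work on the maximal time interval on which
$$\textstyle\sum_kr_k^2\le\delta^{3/4},\qquad\text{and}\qquad\beta\ge\frac12,\quad p_+\ge\frac12p_+(0)\quad\text{for every neuron}.\tag{8}$$

**The directions align.** By (6),
$$(1-\beta)'=-(1+\beta)\,\mathbb E[(y-\phi)g(u)]\,(1-\beta)+\xi\beta.$$
The source is non-negative, so $\beta\le1$. Hence $\|\phi\|\le C\delta^{3/4}$ and $\xi\le C\delta^2$.

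We also have $\|s_+-p_+u\|\le C\sqrt{1-p_+}$. So (6) and (7) give, for some $c_0>0$,
$$(1-p_+)'\le-3c_0(1-p_+)+C\delta^{3/4}\sqrt{1-p_+}+C\delta^2\le-2c_0(1-p_+)+C\delta^{3/2}.$$
Therefore
$$1-p_+\le(1-p_+(0))e^{-2c_0\tau}+C\delta^{3/2}\le C\theta^2,\qquad\theta:=e^{-c_0\tau}+\delta^{3/4}.$$

As $p_-^2\le1-p_+^2$ and $h'(0)=0$, it follows that $\mathbb E[yg(u)]=\kappa_c+O(\theta^2)$. The damping rate of $1-\beta$ is thus bounded at all times, and exceeds $\kappa_c$ once $\tau\ge C$. Hence $1-\beta\le C\delta^2$. For small $\delta$, the last two conditions in (8) hold strictly.

**The norms equilibrate.** Let $\varphi_\alpha=y_\alpha g(\mu_\alpha\cdot x)$, and let $\delta b_\alpha$ be the sum of $r_k^2$ over the neurons assigned to $\alpha$. Each such neuron has $\|\beta g(u)-\varphi_\alpha\|\le C\theta$, so
$$\Big\|\phi-\delta\sum_\alpha b_\alpha\varphi_\alpha\Big\|\le C\theta\sum_kr_k^2\le C\theta^2.$$
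Since $\kappa_c-\kappa=\delta$, the first line of (6) becomes a Lotka–Volterra system:
$$b_\alpha'/b_\alpha=2\delta\big(1-(\Gamma b)_\alpha\big)+O(\theta^2),\qquad\Gamma_{\alpha\alpha'}=\mathbb E[\varphi_\alpha\varphi_{\alpha'}].$$
The four functions $\varphi_\alpha$ are linearly independent, so $\Gamma\succ0$. By symmetry its row sums are equal. Hence $\bar b=\Gamma^{-1}\mathbf 1$ has four equal entries $b_*>0$.

We use Volterra's Lyapunov function (see Goh, 1977),
$$V=\sum_\alpha\big(b_\alpha-b_*-b_*\log(b_\alpha/b_*)\big).$$
It satisfies $V(0)\le C$, because $1\le b_\alpha(0)\le K$. Moreover,
$$V'=\sum_\alpha(b_\alpha-b_*)\frac{b'_\alpha}{b_\alpha}\le|b-\bar b|\,\big(Ce^{-2c_0\tau}+C\delta^{3/2}-c\delta|b-\bar b|\big).$$
Where $V\ge1$ we have $c\le|b-\bar b|\le CV$, and so $V'\le Ce^{-2c_0\tau}V$ for small $\delta$. Thus $V\le C$, and $b$ stays in a fixed compact subset of $(0,\infty)^4$. In particular $\sum_kr_k^2\le C\delta<\delta^{3/4}$, so (8) holds for all time.

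On that compact set, $V$ is comparable to $|b-\bar b|^2$. Hence $V'\le-c\delta V+C\theta^4/\delta$, which gives $\limsup_{\tau\to\infty}V\le C\delta$.

**The limit is the oracle.** Put $\phi_*=b_*\sum_\alpha\varphi_\alpha=b_*(|s_+|-|s_-|)$. We have shown that $\|\phi/\delta-\phi_*\|^2\le C\delta$ for all large $t$. The left side is continuous in $(G_0,v)$. By Proposition 2, the same bound with a larger $C$ holds for SGD with probability tending to one.

The function $\phi_*$ has the sign of $x_1x_2$ and a bounded density. So the signs of $\phi$ and $\phi_*$ differ with probability at most
$$\mathbb P(|\phi_*|\le\delta^{1/3})+\delta^{-2/3}\|\phi/\delta-\phi_*\|^2\le C\delta^{1/3}.$$
This proves Theorem 1(b). ∎

### 2.4 The role of over-parametrisation and weight decay

Suppose the signs of the $v^k$ and of the initial overlaps are independent fair coins. Then all four clusters receive a neuron with probability at least $1-4(3/4)^K$. At $K=4$ the probability is exactly $3/32$, the value found by Ben Arous et al. (2022) in their setting. The limit $\phi_*$ does not depend on $K$.

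From a symmetric start, any fixed $\kappa$, including zero, gives oracle performance at a finite time. Take $K=4$ and
$$\omega^k=a\mu_k+\sqrt{1-a^2}\,e_{k+2},\qquad v^k=y_k\sqrt\delta,\qquad 0<a<1.$$
By symmetry and uniqueness, the four norms equal a common $r$. Fix $\tau_1$. For small $\delta$, the bound $r^2\le\delta e^{C\tau_1}$ gives the first condition in (8) on $[0,\tau_1]$. The alignment step does not involve $\kappa$, and yields $\|\phi/r^2-\phi_*/b_*\|\le C\theta(\tau_1)$. The excess error at that time is therefore at most $C\theta(\tau_1)^{2/3}$, which can be made arbitrarily small.

## 3 Random features and kernels on the XOR mixture

Let $\tilde x$ be $x$ with its first coordinate negated. The pairs $(x,y)$ and $(\tilde x,-y)$ have the same law, so
$$|1-2\epsilon_c(f)|\le\mathbb P_x\big(\operatorname{sgn}f(x)\ne\operatorname{sgn}f(\tilde x)\big)\le\mathbb P_x\big(|f(x)|\le|f(x)-f(\tilde x)|\big).$$
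It suffices to show that the reflection changes the trained output by much less than its size. We first record how the kernel behaves on typical inputs.

**Lemma 3.** *Let $x,x'$ be independent inputs. Then $\mathcal K(x,x)$ converges to a constant $k_0$, and deviations of fixed size have exponentially small probability. Moreover:*

- *For uncentred models, $\mathcal K(x,x')\to k_1\ne0$ and $|z(x)-z(\tilde x)|\to0$ in probability.*
- *For centred models, $\sqrt D\,\mathcal K(x,x')$ converges in law to a non-degenerate Gaussian, and $|z(x)-z(\tilde x)|=O_{\mathbb P}(D^{-1/2})$.*

*Proof.* The triple $(|x|^2,|x'|^2,x\cdot x')/D$ concentrates exponentially at $o$, with non-degenerate Gaussian fluctuations of order $D^{-1/2}$. For kernels, with $a=|x|^2/D$,
$$|z(x)-z(\tilde x)|^2=2\Psi(a,a,a)-2\Psi(a,a,a-2x_1^2/D).$$
The claims follow by continuity or by a first-order expansion of $\Psi$.

For RF, the Lipschitz bound gives $\mathbb E_F|z(x)-z(\tilde x)|^2\le Cx_1^2/D$. Given the inputs, $\mathcal K$ is an average of $P\ge cD$ independent sub-exponential terms, so Bernstein's inequality handles $\mathcal K(x,x)$.

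The conditional mean of $\mathcal K(x,x')$ is a function $\Psi$ of the triple. It is smooth near $o$, being a non-degenerate Gaussian integral, and
$$\Psi(o)=(\mathbb E\psi(\sigma Z))^2,\qquad\partial_3\Psi(o)=(\mathbb E[Z\psi(\sigma Z)])^2/\sigma^2.$$
By the conditional central limit theorem, the fluctuation of $\sqrt D\,\mathcal K$ about its conditional mean only adds an independent, possibly zero, Gaussian term in the limit. ∎

**The features barely correlate with the label.**

**Lemma 4.** *Let $\nu=\mathcal N(0,\sigma^2I)$. Let $z$ be a random feature map whose kernel has a law invariant under permutations of the coordinates. Then $\Phi=\mathbb E_{x,y}[yz(x)]$ satisfies*
$$\mathbb E|\Phi|^2\le\frac C{D^2}\,\mathbb E\int|z|^2\,\mathrm d\nu.$$

*Proof.* Put $a=1/(\sqrt2\sigma^2)$ and
$$L=e^{-1/(2\sigma^2)}\cosh(ax_1)\cosh(ax_2),\qquad Y_{ij}=e^{-1/(2\sigma^2)}\sinh(ax_i)\sinh(ax_j).$$
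The inputs have density $L$ with respect to $\nu$, and $\Phi=\int zY_{12}\,\mathrm d\nu$. The $\binom D2$ functions $Y_{ij}$, $i<j$, are orthogonal in $L^2(\nu)$, with a common norm depending only on $\sigma$. Bessel's inequality gives
$$\sum_{i<j}\Big|\int zY_{ij}\,\mathrm d\nu\Big|^2\le C\int|z|^2\,\mathrm d\nu.$$
Each summand depends only on the kernel, so all have the same expectation. ∎

We also use the Littlewood–Offord lemma, in the following form.

**Lemma 5** (Erdős, 1945). *Let $\zeta_i$ be independent fair signs, and suppose at least $m$ of the real numbers $a_i$ have $|a_i|\ge u>0$. Then $\sum_i\zeta_ia_i$ lies in any given open interval of length $2u$ with probability at most $m^{-1/2}$. Consequently, for all real $b$ and $\Lambda\ge0$,*
$$\mathbb P\Big(\Big|b+\sum_i\zeta_ia_i\Big|\le\Lambda\Big)\le\frac{1+\Lambda/u}{\sqrt m}.$$

**Proof of Theorem 1(c).** Replace $z$ by its projection on the ball of radius $\eta^{-1/2}$. The law of the kernel remains invariant. Since $\eta k_0<1$, Lemma 3 shows that with probability $1-o(1)$ this changes none of $z_1,\dots,z_N,z(x),z(\tilde x)$. We may therefore assume $\eta|z|^2\le1$. Lemma 4 then gives $\mathbb E|\Phi|^2\le C/D^2$.

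*Step 1: the reflection changes the output little.* Condition on the feature map, and put
$$T_n=I-\eta z_nz_n^\top,\qquad \Pi_n=T_N\cdots T_{n+1},\qquad |u|_\Sigma^2=\mathbb E_x\langle u,z(x)\rangle^2.$$
The inequality $|T_nu|^2\le|u|^2-\eta\langle u,z_n\rangle^2$ telescopes to
$$\eta\sum_{j\ge0}\mathbb E|T_j\cdots T_1u|_\Sigma^2\le|u|^2.\tag{9}$$
Both $\Pi_n$ and $\Pi_n^\top$ have the law of $T_{N-n}\cdots T_1$. Solving (2) gives $w_N=w'+w''$, where
$$w'=\Pi_0w_0+\eta\sum_{n=1}^N\Pi_n(y_nz_n-\Phi),\qquad w''=\eta\sum_{n=1}^N\Pi_n\Phi.$$
Each term of $w'$ is centred given the later samples, so the terms are uncorrelated. By (9), for any fixed $u$,
$$\mathbb E\langle u,w'\rangle^2\le\sigma_0^2|u|^2+\eta^2\sum_n\mathbb E|\Pi_n^\top u|_\Sigma^2\le(\sigma_0^2+\eta)|u|^2.$$
By Cauchy–Schwarz and (9),
$$\mathbb E|w''|_\Sigma^2\le\eta^2N\sum_n\mathbb E|\Pi_n\Phi|_\Sigma^2\le\eta N|\Phi|^2.$$
Take $u=z(x)-z(\tilde x)$ and apply Lemma 3. We obtain
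$$f(x)-f(\tilde x)=O_{\mathbb P}(\varepsilon_D).\tag{10}$$
Here $\varepsilon_D=D^{-1/2}$ for a centred model with $N=O(D)$. For an uncentred model with $N=o(D^2)$, $\varepsilon_D$ is some deterministic sequence tending to zero.

*Step 2: the output is much larger than $\varepsilon_D$.* Write
$$f(x)=\langle\Pi_0w_0,z(x)\rangle+\sum_ny_na_n,\qquad a_n=\eta\langle z_n,\Pi_n^\top z(x)\rangle.$$
Neither the first term nor the $a_n$ involve the labels. Since $\Pi_n^\top z(x)=z(x)-\sum_{l>n}a_lz_l$,
$$a_n=\eta\mathcal K(x_n,x)-\eta\sum_{l>n}\mathcal K(x_n,x_l)\,a_l.$$
We apply Lemma 3 and induct on a fixed $j\geq 0$. In the uncentred case, $a_{N-j}\to\eta k_1(1-\eta k_1)^j$ in probability. This limit is non-zero because $|k_1|\le k_0<1/\eta$. In the centred case, $\sqrt D\,a_{N-j}=\eta\sqrt D\,\mathcal K(x_{N-j},x)+o_{\mathbb P}(1)$. In both cases, for every $u>0$,
$$\limsup_{D\to\infty}\mathbb P(|a_{N-j}|<u\varepsilon_D)\le Cu,$$
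with $C$ independent of $j$.

The clusters overlap, so the labels contain fair coins. Let $\pi(x)$ be the conditional probability of the less likely label, so that $\mathbb E\pi=\epsilon^{\rm or}>0$. Generate $y_n$ by tossing a fair coin with probability $2\pi(x_n)$, and by taking the more likely label otherwise.

Fix $m$ and consider the last $m$ samples, as $D\to\infty$. By Chebyshev's inequality, at least $\frac32\epsilon^{\rm or}m$ of them use a coin, except with probability $C/m$. By Markov's inequality, at most $\frac12\epsilon^{\rm or}m$ have $|a_n|<u\varepsilon_D$, except with probability $Cu+o(1)$.

Condition on everything but the outcomes of the coins and apply Lemma 5. For every $\Lambda$,
$$\limsup_{D\to\infty}\mathbb P(|f(x)|\le\Lambda\varepsilon_D)\le\frac Cm+Cu+\frac{1+\Lambda/u}{\sqrt{\epsilon^{\rm or}m}}.$$
Let $m\to\infty$ and then $u\to0$. The left side vanishes, and (10) gives $\mathbb E|1-2\epsilon_c(f)|\to0$. ∎

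**Other kernel methods.** For the pmse, the training algorithm does not matter. The second statement below covers kernel ridge regression and kernel interpolation.

**Corollary 6.** *The smallest pmse in the span of $P=o(D^2)$ random features tends to $1$ in probability. So does the smallest pmse in the span of $\mathcal K(x_1,\cdot),\dots,\mathcal K(x_N,\cdot)$, if $N\le D^{2-\varepsilon}$ for a fixed $\varepsilon\in(0,1]$.*

*Proof.* Let $\mathcal V$ be a random space of functions, of dimension at most $n$, whose law is invariant under coordinate permutations. Since $L\ge c$, functions outside $L^2(\nu)$ have infinite pmse and may be discarded. Apply Lemma 4 to an $L^2(\nu)$-orthonormal basis $z$ of $\mathcal V$. For $f=w\cdot z$,
$$\mathrm{pmse}(f)\ge1-2w\cdot\Phi+c|w|^2\ge1-|\Phi|^2/c,\qquad\mathbb E|\Phi|^2\le Cn/D^2.$$
This proves the first statement.

For the second, we may take $N=\lfloor D^{2-\varepsilon}\rfloor$. Put $\Lambda=D^{\varepsilon/2}$. All moments of $L$ are finite, so with probability $1-o(1)$ every training input has $L\le\Lambda$. Inputs conditioned on this event can be generated by drawing from $\nu$ and accepting with probability $L\mathbf 1_{L\le\Lambda}/\Lambda$.

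With probability $1-o(1)$, $n=\lceil4N\Lambda\rceil=o(D^2)$ draws suffice. The kernel functions at all $n$ draws span a space with an invariant law, and the first argument applies. ∎

## 4 Comparing networks and random features

At any fixed signal-to-noise ratio, four neurons get within any prescribed distance of the oracle from $O(D)$ samples. Lazy training on as many samples stays at chance. For ReLU features and the standard kernels, it stays there for all $N=o(D^2)$.

We know of no earlier complete proof of this separation. The table compares our argument with the existing routes to its parts.

| Part | RGKZ | Closest rigorous work | Here |
|---|---|---|---|
| Dynamics | Weak-correlation expansion | Resolvents and an integro-differential equation | Gaussian regression, a completed square, Doob's inequality |
| Network | Numerical fixed point of an ansatz | Vanishing noise, or multi-phase analysis at growing width | Two scalar inequalities and a Lyapunov function |
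| Lazy training | Gaussian equivalence and a numerical scaling collapse | Kernel-matrix concentration or dimension bounds, for the squared error | Bessel, a telescoping sum, Littlewood–Offord |

Weak recovery cannot be dropped within the limiting equations: on the XOR mixture, $M=0$ is invariant under (4).

We do not certify the numerical curves of RGKZ. Part (b) uses a small balanced initialisation, a small learning rate and tuned weight decay, rather than the values in their plots. Part (c) concerns fixed $\sigma$, and does not locate the crossover they observe when $\sigma\to0$ with $D$. For readouts other than online SGD and the one in Appendix A, we bound only the pmse.

## A Random features with infinitely many samples

RGKZ also evaluate the exact minimiser of the pmse. It contains no sampling noise, but the signs in $F$ can play the part of the coins.

**Proposition 7.** *For ReLU features with $P/D\to\gamma\in(0,\infty)$, the minimiser $\hat f$ of the pmse has $\epsilon_c(\hat f)\to1/2$ in probability.*

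*Proof.* Let $\zeta_i,\zeta_i'$ be the signs of $F_{i1},F_{i2}$, and let $F_i^\perp$ consist of the other entries of row $i$. Condition on all of $F$ except these signs. With probability $1-o(1)$, uniformly in $i\ne j$ and in the signs,
$$\|F\|_{\rm op}\le C\sqrt D,\quad |F_i|^2/D\to1,\quad |F_{i1}|,|F_{i2}|\le C\sqrt{\log D},\quad|F_i^\perp\cdot F_j^\perp|\le C\sqrt{D\log D}.$$

**Splitting by parity.** Write the unnormalised features as
$$z_i=\psi(F_i\cdot x/\sqrt D)=z_i^0+\zeta_iz_i^1+\zeta_i'z_i^2+\zeta_i\zeta_i'z_i^3.$$
Here $z^0$ is even in $x_1$ and $x_2$, $z^1$ is odd in $x_1$ only, $z^2$ is odd in $x_2$ only, and $z^3$ is odd in both. These parts do not depend on the signs, and different parities are orthogonal.

Put $\ell_i=(|F_{i1}x_1|+|F_{i2}x_2|)/\sqrt D$. The last three parts are bounded by $\ell_i$. Also $z_i^3=0$ unless $|F_i^\perp\cdot x|/\sqrt D\le\ell_i$, since the ReLU is otherwise affine at the four points involved. Hence
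$$\|z_i^1\|^2,\ \|z_i^2\|^2\le C\frac{\log D}D,\qquad\|z_i^3\|^2\le C\Big(\frac{\log D}D\Big)^{3/2}.$$

Let $\Sigma$ be the Gram matrix of the $z_i^0$. Project $z_i^0$ on the Hermite polynomials of degree four in the last $D-2$ coordinates. The result is a multiple of $\mathrm{He}_4(F_i^\perp\cdot x/\sigma|F_i^\perp|)$. Its coefficient is bounded away from $0$ and $\infty$, because $\mathbb E[\psi(Z)\mathrm{He}_4(Z)]\ne0$. These projections have inner products $O(\log^2D/D^2)$ for $i\ne j$. Diagonal dominance gives $\Sigma\succeq cI$.

Let $\Phi_i=\mathbb E[yz_i]$. The first line of (7), together with $c\le h'(a)/a\le C$ on $(0,1]$, gives
$$\Phi_i=\zeta_i\zeta_i'|\Phi_i|,\qquad c|F_{i1}F_{i2}|\le D|\Phi_i|\le C|F_{i1}F_{i2}|.$$
So with probability $1-o(1)$, $|\Phi|^2\le C/D$, and the set $I=\{i:|\Phi_i|\ge c/D\}$ has at least $P/2$ elements for a small enough $c$.

**The minimiser is close to an even function.** Put $w^0=\Sigma^{-1}\Phi$ and $f^0=w^0\cdot z^0$. Since $\mathbb E[f^0z]=\Phi=\mathbb E[yz]$, the function $\hat f$ is also the projection of $f^0$ on the span of the features. Hence $\|\hat f-f^0\|\le\|w^0\cdot(z-z^0)\|$.

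Condition on the products $\zeta_i\zeta_i'$, which determine $w^0$. The $\zeta_i$ are still independent fair signs, and so are the $\zeta_i'$. Averaging over them,
$$\mathbb E\|\hat f-f^0\|^2\le|w^0|^2\Big(\max_i\|z_i^1\|^2+\max_i\|z_i^2\|^2+\sum_i\|z_i^3\|^2\Big)=o(1/D).$$

**The even function is not too small.** We have $f^0(x)=\sum_i\zeta_i\zeta_i'|\Phi_i|a_i(x)$, where $a=\Sigma^{-1}z^0$. The map $a$ is $C$-Lipschitz. It has the same law in each cluster, so we may take $x$ Gaussian.

Now $\mathbb Ea_i^2=(\Sigma^{-1})_{ii}\in[c,C]$, and Gaussian concentration gives $\mathbb Ea_i^4\le C$. By the Paley–Zygmund inequality, $\mathbb E\min(|a_i|,1)\ge c$. The function $\sum_{i\in I}\min(|a_i|,1)$ therefore has mean at least $cP$, and it is $C\sqrt P$-Lipschitz.

By concentration again, with probability $1-o(1)$ at least $cP$ indices satisfy $|\Phi_ia_i|\ge c/D$. Lemma 5 gives, for every $u>0$,
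$$\mathbb P\big(|f^0(x)|\le uD^{-1/2}\big)\le Cu+o(1).$$
Thus $\hat f(x)$ and $f^0(x)$ have the same sign with probability $1-o(1)$. Since $f^0$ is even in $x_1$, its classification error is exactly $1/2$. ∎
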